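# Large primes and random partitions: The Burnside process from the identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burnside process on partitions of $n$ moves from a permutation to a uniformly chosen permutation commuting with it, and records the cycle type. We find its limit profile from the identity. For each fixed $x>0$, the total variation distance to uniform after $n\exp(-x\sqrt{\log n})$ steps tends to $1-e^{-x^2}$. The cause is arithmetic. Let $R$ be the maximum, over primes $p$, of the geometric mean of $p$ and the sum of the starting parts divisible by $p$. If $R\ge n^{0.999}$ and no multiplicity exceeds $n^{0.99}$, then the mixing time is $R$ up to powers of $\log n$. This can exceed the largest prime factor of the starting parts by a power of $n$. From almost every partition, in contrast, the mixing time is $n^{1/2+o(1)}$.

**Keywords:** Burnside process, partitions, commuting chain, limit profile, entropy

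## 1 Introduction

Let $\mathcal P_n$ be the set of partitions of $n$ and let $\pi$ be the uniform distribution on it. From a permutation in $S_n$, move to a uniform element of its centralizer. The cycle types form a Markov chain $(X_t)$ on $\mathcal P_n$ with kernel $P$ and stationary distribution $\pi$. This is a case of the Burnside process of Jerrum (1993).

Diaconis and Howes (2025) give a fast implementation of this chain. They point out that a single prime part is very slow to move. They also show a run from the identity $1^n$ in which the largest part stays fixed for long stretches. The identity has no large parts and can reach every partition in one step, so this delay is of the chain's own making. It suggests two questions.

- How long does the chain take to mix from the identity?
- Which feature of a starting partition sets the delay?

Write $\mathrm{TV}_\lambda(t)=\|P^t(\lambda,\cdot)-\pi\|_{\rm TV}$, with times rounded down. Limits are as $n\to\infty$.

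**Theorem 1.** *For every fixed $x>0$,*
$$\mathrm{TV}_{1^n}\big(ne^{-x\sqrt{\log n}}\big)\longrightarrow 1-e^{-x^2}.$$

Thus the times to reach distances $1/4$ and $3/4$ differ by a factor $\exp(\Theta(\sqrt{\log n}))$, and there is no cutoff. The same limit holds for the walk on $S_n$, whose law from the identity is constant on conjugacy classes.

A part divisible by a prime $p$ keeps that factor for about $p$ steps. One might therefore expect the largest prime factor to determine the mixing time. That guess would give the profile $1-e^{-x^2/2}$, and it is wrong: large primes give birth to larger ones. Let $M_l(\lambda)$ be the sum of the parts of $\lambda$ divisible by $l$, and put
$$R(\lambda)=\max_{p\text{ prime}}\sqrt{p\,M_p(\lambda)}.$$

**Theorem 2.** *There is an absolute constant $C$ for which the following hold, uniformly in $\lambda\in\mathcal P_n$.*

1. *If $R(\lambda)\ge n^{0.999}$, then $\mathrm{TV}_\lambda(R(\lambda)/\log^4n)\to1$.*
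2. *If no part of $\lambda$ is repeated more than $n^{0.99}$ times and $R=\max\{R(\lambda),n^{0.999}\}$, then $\mathrm{TV}_\lambda(R\log^Cn)\to0$.*

**Example 1.** Start at an $n$-cycle, and suppose the largest prime factor $p$ of $n$ is at least $n^{0.998}$. Up to powers of $\log n$, the mixing time is $\sqrt{np}$. When $p$ is near $n^{0.998}$, this is longer than the lifetime of $p$ by a power of $n$.

Most starting points are much better than the identity.

**Theorem 3.** *Fix $\varepsilon>0$. Outside a set of $\lambda$ with $\pi$-measure $o(1)$, we have $\mathrm{TV}_\lambda(\sqrt n)\to1$ and $\mathrm{TV}_\lambda(n^{1/2+\varepsilon})\to0$.*

Section 2 describes the chain and reviews earlier work. Section 3 explains where $R$ comes from and gives the lower bound. Section 4 develops two entropy inequalities and deduces Theorem 3. Section 5 treats the parts that entropy does not control and completes Theorems 1 and 2. The longer proofs are in the appendix.

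## 2 Background on the Burnside process for partitions

Throughout, $n$ is large and $c,C$ are positive absolute constants that may change from line to line.

### 2.1 Stacks and rectangles

Suppose $\lambda$ has $a_l$ parts of size $l$. We call these parts a *stack*, with multiplicity $a_l$ and mass $la_l$. Algorithm 2 of Diaconis and Howes (2025), which builds on Diaconis and Tung (2024), has three stages.

1. **Cut.** Permute each stack uniformly. A $k$-cycle in stack $l$ gives a *rectangle* $(l,k)$, with width $l$, height $k$ and area $lk$.
2. **Reshape.** Each rectangle independently draws $U$ uniformly modulo $l$ and sets $d=\gcd(U,l)$. Its *output* is the rectangle $(lk/d,d)$.
3. **Restack.** An output $(l',d)$ contributes $d$ parts of size $l'$.

A given $d\mid l$ has probability $\phi(l/d)/l\le1/d$. The prime-power components of $d$ are independent, and a prime $p\mid l$ divides $d$ with probability $1/p$. Hence a prime dividing some part *survives* for $t$ steps with probability at least $1-t/p$.

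Given $\lambda$, the mean number of rectangles $(l,k)$ is $1\{k\le a_l\}/k$. Joint factorial moments are at most the products of these means. So the Poisson Chernoff bound applies: if each rectangle contributes an amount in $[0,b]$, depending on its shape and output, and the total has mean $\mu$, then
$$\mathbb P(\text{total}\ge x)\le(3\mu/x)^{x/b}.\tag{1}$$

Give a multiset $\omega$ of rectangles, with multiplicities $m_{l,k}$, the weight $w(\omega)=\prod k^{-m_{l,k}}/m_{l,k}!$. This is its probability in the cutting stage. Its areas form a partition $\alpha$. Summing $w$ over shapes gives
$$W(\alpha)=\prod_N\frac{s(N)^{m_N}}{m_N!},\qquad s(N)=\sum_{k\mid N}\frac1k,$$
where $m_N$ counts the areas equal to $N$. These weights also underlie the sampler of Nijenhuis and Wilf (1978).

Under $w$, given the areas, the heights are independent. An area $N$ has height $k\mid N$ with probability $1/(ks(N))$. Reshaping preserves $w$, since $\sum_{k\mid N/d}\phi(N/(kd))/N=1/d$.

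We often use the *insertion formula*:
$$\sum_{\omega'}w(\omega')\sum_{x_1,\dots,x_r}F\Big(x_1,\dots,x_r;\,\omega'-\sum x_i\Big)=\sum_\omega w(\omega)\sum_{x_i=(l_i,k_i)}\frac{F(x_1,\dots,x_r;\,\omega)}{k_1\cdots k_r}.\tag{2}$$
On the left, the inner sum is over ordered tuples of distinct members of $\omega'$. The same formula holds for $W$, with $s(N_i)$ in place of $1/k_i$.

The *tagged rectangle* is chosen with probability proportional to area. Its width is $l$ with probability $la_l/n$, and its height is then uniform on $\{1,\dots,a_l\}$.

Let $L=\lceil\max_{N\le n}s(N)\rceil=O(\log\log n)$. Let $\tau=n^{o(1)}$ be the largest number of divisors of an integer up to $n$. These bounds, and the prime estimates of Chebyshev and Mertens, are in Hardy and Wright (2008). Set $z=n^{0.45}$, and call a stack *tall* if $a_l>z$ and $la_l^2>n^{1.1}$.

**Lemma 4.** *From any partition, the mean total height of the outputs of width $l'$ is at most $L\sqrt{2n/l'}$. With probability at least $1-n^{-30}$, every tall stack of the next partition gets at least $1/1000$ of its multiplicity from a single output.*

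### 2.2 Rates of convergence

Rahmani (2022) studies the commuting chain on groups whose proper centralizers are abelian. Feng (2026) shows that mixing and relaxation times are comparable for those groups, and also discusses the linear worst-case scale for $S_n$. Diaconis, Lin and Ram (2025) survey rates for other Burnside processes. We know of no earlier determination of the mixing time on partitions from the identity.

The holding time of a prime is the observation of Diaconis and Howes (2025). The scale in Theorem 1 goes back to Erdős and Turán (1967). They showed that the largest prime factor of the order of a random permutation is $n\exp(-\Theta(\sqrt{\log n}))$ in probability.

We use two further standard results. The Hardy–Ramanujan formula gives $\log|\mathcal P_n|\le3\sqrt n$ and
$$c\,1\{j\le2\sqrt n\}\le|\mathcal P_{n-j}|/|\mathcal P_n|\le Ce^{-cj/\sqrt n}.\tag{3}$$
Shearer's inequality (Madiman and Tetali, 2010) concerns relative entropy $D(\cdot\|Q)$ for a product measure $Q$. If an independent random set contains each coordinate with probability at most $\vartheta$, then the marginal on that set keeps, on average, at most a fraction $\vartheta$ of the relative entropy.

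## 3 How primes give birth to larger primes

Here is a heuristic for $R$. Suppose $p$ is large and $M_p=ps$. After division by $p$, the parts divisible by $p$ run a Burnside process on $\mathcal P_s$. This small process soon reaches equilibrium, where it has about $\sqrt s$ rectangles.

Some rectangle therefore loses its factor $p$ every $p/\sqrt s$ steps. During the lifetime of $p$, this happens to rectangles whose output height is nearly $\sqrt s$. The result is a stack of multiplicity nearly $p\sqrt s$. Cutting that stack can produce a new prime of size nearly $p\sqrt s=\sqrt{pM_p}$.

**Proposition 5.** *Let $p\ge n^{0.9}$ be a prime dividing a part of $\lambda$. Uniformly in $\lambda$, $p$ and $t\le\sqrt{pM_p(\lambda)}/\log^4n$, the partition $X_t$ has a part of size at least $n^{0.8}$ with probability $1-o(1)$.*

By (3), such a part has probability $o(1)$ under $\pi$. If $R(\lambda)\ge n^{0.999}$, the maximizing prime is at least $n^{0.998}$. So Proposition 5 proves the first part of Theorem 2.

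One step from the identity gives the cycle type of a uniform permutation. The next lemma finds the distribution of $R$ there.

**Lemma 6.** *If $X_0=1^n$ and $x>0$ is fixed, then $\mathbb P\big(R(X_1)\ge ne^{-x\sqrt{\log n}}\big)\to1-e^{-x^2}$.*

## 4 Entropy

This section shows that one step lowers entropy at a definite rate, apart from a term due to large rectangles. It then shows that many large rectangles force a loss of entropy themselves.

For a law $\nu$ on $\mathcal P_n$, put
$$D(\nu)=D(\nu\|\pi),\qquad\Delta(\nu)=D(\nu)-D(\nu P).$$
Let $f(\omega)=\sqrt{\nu(\lambda)}$, where $\lambda$ is obtained by restacking $\omega$. The cutting stage produces the law $f^2w$. Write the law of its areas as $G^2W$ with $G\ge0$, and note that $G\le1$. Put $h=f-G$, with norms taken in $L^2(w)$. The stationary law of the areas is $\Pi=W/|\mathcal P_n|$.

**Lemma 7.** *For every $\nu$, we have $\|h\|^2\le D(\nu)-D(G^2W\|\Pi)\le2\Delta(\nu)$.*

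The function $f$ is unchanged when a rectangle is split into several of the same width. Lemma 7 says that $G$ is nearly unchanged by such splits when $\Delta$ is small. Both propositions below rest on this.

Fix $0<\gamma\le0.001$ and set $y=n^{1/2+\gamma}$. Let $\mathrm{Big}(\nu)$ be the probability that the tagged area exceeds $y$.

**Proposition 8.** *For large $n$ and every $\nu$,*
$$D(\nu)\le n^{1/2+5\gamma}(\Delta+\mathrm{Big})+n^{2\gamma},\qquad\|\nu-\pi\|_{\rm TV}^2\le n^{1/2+5\gamma}(\Delta+\mathrm{Big})+1/n.$$

*Proof of Theorem 3.* By (2) and (3), $\mathrm{Big}(\pi)\le e^{-cn^\gamma}$. Markov's inequality shows that, for almost every start, $\mathrm{Big}\le n^{-2}$ at all times up to $n$. The first inequality of Proposition 8 then gives $D\le3n^{2\gamma}$ after $n^{1/2+6\gamma}$ steps. One of the next $n^{1/2+8\gamma}$ steps has $\Delta\le4n^{-1/2-6\gamma}$, and the second inequality applies there. Take $9\gamma<\varepsilon$.

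For the lower bound, $\pi$ is the law of independent geometric multiplicities conditioned on an event of probability $\asymp n^{-3/4}$ (Fristedt, 1993). Here $\mathbb P(a_l\ge1)=\exp(-cl/\sqrt n)$ for a constant $c$. So almost every $\lambda$ has a prime part $q$ between $\sqrt n\log\log n$ and twice that number. This prime survives $\sqrt n$ steps with probability $1-o(1)$. By (3), it divides a part of a uniform partition with probability $o(1)$. ∎

**Definition 1.** Let $\Lambda=(\log n)^{20000}$. A part $N$ of $\alpha$ is *overheated at $l$* if $l\mid N$ and $N^2\ge\Lambda\,l\,M_l(\alpha)$. Put
$$V(\alpha)=\sum_{N\in\alpha}\ \sum_{l:\ N\text{ overheated at }l}\min\{l/N,\ N/n\}.$$

**Proposition 9.** *For every $\nu$, the areas satisfy $\mathbb EV(\alpha)\le n^{0.005}\Delta(\nu)+n^{-10}$.*

This is an inequality of Hardy type, in the spirit of Donsker and Varadhan (1975). An overheated part has far more ways to split than its pieces have to merge.

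## 5 Frozen parts and the upper bound

From now on $\gamma=0.001$. We first separate the large areas into those that Proposition 9 controls and those that it does not. A Lyapunov function handles the second kind.

**Definition 2.** An integer $N\le n$ is *frozen* if it has a prime factor above $n^{0.55}$ (type I), or two prime factors above $z$, counted with multiplicity (type II). It is *soft* if $N>y$ and it is not frozen. Let $\mathrm{Soft}$ be the probability that the tagged area is soft.

Every soft $N$ has a divisor $d$ with
$$\Lambda n\le Nd\le n^{1.46}.\tag{4}$$
If $N\le n^{0.73}$, take $d=N$. Otherwise write $N=\rho N_0$, where $N_0$ has no prime factor above $z$, and $\rho$ is $1$ or a prime at most $n^{0.55}$. Since $\rho/N_0=\rho^2/N\le z$, consecutive divisors of $N$ have ratio at most $z$. Take the least divisor that is at least $\Lambda n/N$.

By (4), $N$ is overheated at $N/d$ and contributes at least $N/n^{1.46}$ to $V$. Therefore
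$$\mathrm{Soft}(\nu)\le n^{0.465}\Delta(\nu)+n^{-9}.\tag{5}$$

**Lemma 10.** *There are functions $F,\Xi\ge0$ on $\mathcal P_n$ with the following properties.*

1. *$PF\le F-\Xi/2+\mathrm{Soft}+n^{-9}$.*
2. *$F\le Cn^{0.99}$. Also $F\le CY\Xi$ if $Y\ge1$ and no part has a prime factor above $Y$.*
3. *The tagged area is frozen with probability at most $n^{0.01}\Xi$, and is of type II with probability at most $n^{0.005}\Xi$.*

Combining $F$ with entropy shows that large primes are the only obstacle on these time scales. Let $\sigma_Y$ be the first time at which some part has a prime factor above $Y$.

**Proposition 11.** *Uniformly in $\lambda$ and $n^{0.99}\le Y\le n^2$,*
$$\mathrm{TV}_\lambda(Y\log^2n)\le\mathbb P_\lambda(\sigma_Y\le Y\log^2n)+o(1).$$

It remains to show that the mechanism of Section 3 cannot be iterated to produce still larger primes.

**Proposition 12.** *Let $\lambda$ and $R$ be as in the second part of Theorem 2, and let $Y=2\sqrt\Lambda R$. Then $\mathbb P_\lambda(\sigma_Y\le Y\log^2n)=o(1)$, uniformly in $\lambda$.*

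Propositions 11 and 12 prove the second part of Theorem 2.

*Proof of Theorem 1.* Let $t=ne^{-x\sqrt{\log n}}$ and fix $0<\delta<x$. With probability $1-o(1)$, $X_1$ has at most $\log^2n$ parts. Apply the second part of Theorem 2 to $X_1$ for the upper bound, and Proposition 5 for the lower bound. This gives
$$\mathbb P\big(R(X_1)\ge ne^{-(x-\delta)\sqrt{\log n}}\big)-o(1)\le\mathrm{TV}_{1^n}(t)\le\mathbb P\big(R(X_1)\ge ne^{-(x+\delta)\sqrt{\log n}}\big)+o(1).$$
Use Lemma 6 and let $\delta\to0$. ∎

## 6 Conclusion

A single step from the identity turns a harmless state into one with very large prime factors. The time needed to recover is governed by the random quantity $R(X_1)$, and its distribution is the limit profile. For an uneven mix of large and small primes, what matters is how much mass each prime carries as well as its size.

The exponents $0.999$ and $0.99$ were chosen for convenience. We expect the mixing time to be $\max\{R(\lambda),\sqrt n\}\,n^{o(1)}$ whenever the parts of $\lambda$ are distinct, but we have proved this only for $R(\lambda)\ge n^{0.999}$. Our powers of $\log n$ are large, so the theorems are asymptotic and do not prescribe running times. They make no claim about the reflected process of Diaconis and Howes.

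## Appendix A Proofs

### A.1 Proof of Lemma 4

A rectangle $(l,k)$ can have output width $l'$ only if $k\mid l'$ and $l'\mid lk$. The mean height it then contributes is $d\,\phi(l/d)/l\le1$. For fixed $k$, the numbers $lk$ with $a_l\ge k$ and $l'\mid lk$ are distinct multiples of $l'$ with sum at most $n$. There are at most $\sqrt{2n/l'}$ of them. Summing $1/k$ over $k\mid l'$ proves the first claim.

If $l'a^2>n^{1.1}$, this mean is at most $an^{-0.04}/3$. By (1), outputs of width $l'$ and height at most $a/1000$ reach total height $a$ with probability at most $n^{-40}$. Sum over $l'$ and $a$. ∎

### A.2 Proof of Proposition 5

This proof uses Proposition 11, whose proof does not depend on it. Write $M_p(\lambda)=ps$. If $t\le2p/\log n$, then $p$ survives with probability $1-o(1)$. So assume $t>2p/\log n$, which forces $\sqrt s>2\log^3n$.

Put $K=\lfloor\sqrt s/\log^3n\rfloor$. Call it a *success* when a part with a prime factor at least $pK/2$ appears. Such a prime survives to time $t$ with probability at least $1-4/\log n$. It suffices to obtain a success by time $p/\log n$.

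The fraction of $M_p$ lost in one step has mean $1/p$. So with probability at least $1-2/\log n$, we have $M_p\ge ps/2$ up to that time. Divide this period into epochs of length $b=\lceil(n/p)^2\rceil$. Consider an epoch that begins with $M_p=ps'$, where $s/2\le s'\le n/p\le n^{0.1}$.

Run a Burnside process on $\mathcal P_{s'}$, started from the parts divisible by $p$, each divided by $p$. Give each of its rectangles a coin with heads probability $1/p$, representing the event $p\mid U$. By the Chinese remainder theorem, this process can be coupled to agree with the true one until the first *interruption*. An interruption is a head, or an outside rectangle with height divisible by $p$. Each step has one with probability at most $s'/p+n/p^2$, so the epoch has one with probability $O(n^{-0.6})$.

In equilibrium, (2) and (3) show that the mean number of outputs of height at least $K$ in the small process is at least
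$$\sum_{K\le k<2K}\ \sum_{l\le\sqrt{s'}/K}\frac{|\mathcal P_{s'-lk}|}{k|\mathcal P_{s'}|}\ge c\log^3n.$$
Apply Proposition 11 on $\mathcal P_{s'}$ with $Y=s'$, so that $\sigma_Y=\infty$. By submultiplicativity, the small process is within $o(1/s')$ of equilibrium after $b/2$ steps. It has at most $s'$ rectangles. So at each step $u\in[b/2,b-2]$, the mean number of these outputs, counted only if there was no earlier interruption, is still at least $c\log^3n$.

Thus, with probability at least $c\log^3n/p$, the first interruption occurs at step $u$ and includes a head on such an output. The true process then has a stack of multiplicity $a\ge pK$. In the next cut, a given part of that stack lies in a rectangle whose height is uniform on $\{1,\dots,a\}$. This height is a prime above $a/2$ with probability at least $c/\log n$, giving a success.

These events are disjoint for different $u$. Hence each epoch succeeds with conditional probability at least $cb\log^2n/p$. There are at least $p/(2b\log n)$ epochs, so the total failure probability is at most $n^{-c}+2/\log n$. ∎

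### A.3 Proof of Lemma 6

Put $u=x\sqrt{\log n}$. Only primes $p\ge ne^{-2u}$ matter. The probability that one of them divides two cycle lengths is at most $\sum_p(1+\log n)^2/p^2=o(1)$. So we need the probability that some cycle length lies in
$$E=\{ps\le n:\ p\text{ prime},\ p\sqrt s\ge ne^{-u}\}.$$
Here $s\le e^{2u}$, and the representation $ps$ is unique. Mertens' theorem gives
$$\sum_{l\in E}\frac1l=(1+o(1))\sum_{s\le e^{2u}}\frac{u-\frac12\log s+O(1)}{s\log n}\longrightarrow x^2.$$
For fixed $j$, the terms with $l>n/j$ contribute $O_j(u/\log n)=o(1)$.

The $j$th factorial moment of the number of cycles with length in $E$ is the sum of $1/(l_1\cdots l_j)$ over tuples in $E^j$ with sum at most $n$. It therefore tends to $x^{2j}$. The count converges to a Poisson variable of mean $x^2$. ∎

### A.4 Proof of Lemma 7

By the chain rule, $D(\nu)-D(G^2W\|\Pi)=D(f^2w\|G^2w)$. This is at least $\|f-G\|^2$.

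Condition on the areas and order equal areas at random. Under $w$, the prime-power components of all the heights are independent. Reshaping acts independently on these components, and sends each to $1$ with probability at least $1/2$, whatever its value. It can therefore be performed by erasing each component with probability $1/2$ and applying a kernel to what remains.

By Shearer's inequality, reshaping removes at least half of the conditional relative entropy. It does not change the areas, and restacking cannot increase relative entropy. ∎

### A.5 Proof of Proposition 8

Color each area $N$ red with probability $1/s(N)$ and blue otherwise, independently. Then $W$ factors into a red weight $\prod1/m_N!$ and a blue weight $\prod(s(N)-1)^{m_N}/m_N!$.

Let $Z(m)$ be the total red weight of the partitions of $m$, and let $\mu_m$ be the normalized law. We have $\sum Z(m)q^m=e^{q/(1-q)}$. By Flajolet and Sedgewick (2009, Proposition VIII.4),
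$$Z(m)\asymp(m+1)^{-3/4}e^{2\sqrt m}.\tag{6}$$

List the parts of a sample from $\mu_m$ in uniform random order. The partial sums below $m$ form a *cut set* $S\subseteq\{1,\dots,m-1\}$ with law $\zeta_m(S)=1/(Z(m)(|S|+1)!)$.

**Lemma 13.** *For $m\ge1$ and a law $\rho$ on cut sets, put*
$$I(\rho)=\sum_S\sum_{x\notin S}\Big(\sqrt{\rho(S+x)}-\sqrt{\rho(S)/(|S|+2)}\Big)^2.$$
*Then $\|\rho-\zeta_m\|_{\rm TV}^2\le I(\rho)$ and $D(\rho\|\zeta_m)\le C\log(m+1)(I(\rho)+1)$.*

*Proof.* Write $J=|S|+2$. Consider the chain that deletes each point at rate $1$ and fills each vacancy at rate $1/J$. It is reversible for $\zeta_m$, and $I(\rho)$ is the Dirichlet form of $\sqrt{\rho/\zeta_m}$.

Call two sets adjacent if they differ by one insertion or one swap. Couple common moves as far as possible. For a pair $S+x$, $S+x'$, also couple the deletions of $x$ and $x'$, and couple their insertions. Adjacent sets then stay adjacent until they coalesce, which happens at rate at least $1$. By path coupling (Bubley and Dyer, 1997), the spectral gap is at least $1$. The first claim follows because $\|\rho-\zeta_m\|_{\rm TV}^2\le\mathrm{Var}_{\zeta_m}\sqrt{\rho/\zeta_m}$.

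Apply $(\sqrt a-\sqrt b)^2\ge(1-t)a+(1-1/t)b$ to each term of $I$, with $t=\sqrt m/J$. The coefficient of $\rho(S)$ is then at least $J+m/J-2\sqrt m-3$. Hence
$$\mathbb E_\rho\big[(J-\sqrt m)^2/J\big]\le I+3.\tag{7}$$
Let $I'$ be defined like $I$, with $m^{-1/2}$ in place of $1/J$. Since $m(J^{-1/2}-m^{-1/4})^2\le(J-\sqrt m)^2/J$, we get $I'\le4I+6$.

Let $\zeta'$ be the product law proportional to $m^{-|S|/2}$. For a Bernoulli($p$) variable with $p\le1/2$, the logarithmic Sobolev inequality is $\mathrm{Ent}(\psi^2)\le Cp\log(1/p)(\psi(1)-\psi(0))^2$, and it tensorizes (Diaconis and Saloff-Coste, 1996). So $D(\rho\|\zeta')\le C\log(m+1)I'$. Stirling's formula and (6) give
$$\log\frac{\zeta'(S)}{\zeta_m(S)}\le J\log\frac J{\sqrt m}-J+\sqrt m+C\log(m+1)\le C\log(m+1)\Big(\frac{(J-\sqrt m)^2}J+1\Big).$$
Now use (7). ∎

Let $\mathsf K$ be the chain on area partitions that colors the parts and then replaces the red ones, of total $m$, by a sample from $\mu_m$. It preserves $\Pi$.

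**Lemma 14.** *For every law $\eta$, we have $\|\eta-\Pi\|_{\rm TV}\le n^{o(1)}\|\eta-\eta\mathsf K\|_{\rm TV}$.*

*Proof.* The law $\mu_m$ is generated by the steps of a descending walk from $m$, which moves from $u$ to $v<u$ with probability $(u-v)Z(v)/(uZ(u))$.

Suppose the walk starts at or above $b\ge1$. Its first position below $b$ has a law that mixes the two laws proportional to $Z(v)$ and $(b-v)Z(v)$ on $v<b$. By (6), both give mass at least $c/\sqrt b$ to each $v$ with $\sqrt b/2\le b-v\le\sqrt b$. Both also have $\mathbb E(b-v)\le C\sqrt b$. In particular, a single step lowers the square root of the position by at least $c$ on average.

Couple walks from $m\ge m'$ in rounds. In each round, run both below the current lower position, and make the landing points agree with probability at least $c$. If one walk is at $0$, run the other to $0$. After they meet, use the same steps.

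The expected number of rounds is bounded. So the meeting point $m_*$ satisfies $\mathbb E(m'-m_*)\le C\sqrt n$ and $\mathbb E(\sqrt{m'}-\sqrt{m_*})\le C$. By optional stopping, the expected number of steps before meeting is at most $C(1+\sqrt m-\sqrt{m'})$.

Now couple two copies of $\mathsf K$. Color matched parts identically and unmatched parts independently, and resample by the coupling above. Let $A_t$ be the unmatched mass in each copy, and let $B_t$ be the total number of unmatched parts.

The two red unmatched masses are independent, lie in $[0,A_t]$, and have means at least $A_t/L$. Their minimum therefore has mean at least $A_t/L^2$. This gives
$$\mathbb EA_{t+1}\le(1-L^{-2})\mathbb EA_t+C\sqrt n.$$

At any time between $10L\log n$ and $\log^2n$, the following holds outside an event of probability $n^{-8}$. All the original parts have been replaced, and all parts are at most $n^{0.6}$ by (6). Hoeffding's inequality then makes the red total at least $n/(2L)$. At these times,
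$$\mathbb EB_{t+1}\le(1-1/L)\mathbb EB_t+C\big(1+\sqrt{L/n}\,\mathbb EA_t\big).$$

After $O(L^2\log n)$ steps we therefore have $\mathbb EB_t\le CL^4$. With probability at least $\kappa=\frac12L^{-2CL^4}=n^{-o(1)}$, all unmatched parts turn red in the next step, and the copies coalesce. So for some $t=O(L^2\log n)$,
$$\|\eta-\Pi\|_{\rm TV}\le t\|\eta-\eta\mathsf K\|_{\rm TV}+(1-\kappa)\|\eta-\Pi\|_{\rm TV}.\qquad∎$$

We prove the proposition in three steps.

**Step 1: a bound on $I$.** Call $\alpha$ *good* if it has at most $y$ parts and its parts above $2y$ have sum at most $n/2$. The mean number of rectangles is at most $\sqrt{2n}(1+\log n)$. By (1), $\mathbb P(\#\alpha>y-1)\le n^{-20}$. So the probability $g$ of being good satisfies $1-g\le2\,\mathrm{Big}+n^{-20}$.

Let $\tilde G=G1_{\rm good}$ and $\eta=\tilde G^2W/g$. (If $g=0$, terms involving $\eta$ are omitted.) Under $\eta$, apply $I$ to the law of the red cut set given the blue parts. Let $\mathcal I$ be $g$ times the mean of this quantity. Writing $[N]$ for a single part,
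$$\mathcal I=\sum_\alpha W(\alpha)\sum_{N\in\alpha}\mathbb E\Big[\frac{1\{N\text{ red}\}}{1+\#\text{red}}\Big]\sum_{i+j=N}\big(\tilde G(\alpha-[N]+[i]+[j])-\tilde G(\alpha)\big)^2.$$
The expectation is at most $L/(s(N)\#\alpha)$. A good partition has at least $n/(4y)$ parts. So (2) gives
$$\mathcal I\le\frac{8Ly}n\sum_{\beta,i,j}W(\beta)\big(\tilde G(\beta+[i+j])-\tilde G(\beta+[i]+[j])\big)^2.\tag{8}$$
There are three kinds of terms in the sum.

- Terms with $\#\beta+2>y$ total at most $n\,\mathbb P(\#\alpha>y-1)$.
- For terms with $i+j>2y$, bound the square by the sum of the two squares. By (2), these total at most $n\,\mathrm{Big}+2y\,\mathbb E\#\{N>y\}\le3n\,\mathrm{Big}$.
- In the remaining terms, the two partitions are both good or both not good, so we may replace $\tilde G$ by $G$.

Consider a term of the third kind. Among the $\omega$ with areas $\beta$, the total height at width $1$ has mean at most $\#\beta\le y$. Those for which it is at most $2y$ thus have weight at least $W(\beta)/2$. Since $f$ does not see the split, each such $\omega$ satisfies
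$$\big(G(\beta+[i+j])-G(\beta+[i]+[j])\big)^2\le2h(\omega+(1,i+j))^2+2h(\omega+(1,i)+(1,j))^2.$$
Multiply by $w(\omega)$, sum, and use (2). The coefficient of $w(\omega')h(\omega')^2$ is at most twice the square of the total height of $\omega'$ at width $1$, and this height is at most $4y$. So these terms total at most $Cy^2\|h\|^2$. By (8) and Lemma 7,
$$\mathcal I\le n^{1/2+4\gamma}(\Delta+\mathrm{Big})+n^{-18}.\tag{9}$$

**Step 2: total variation.** Lemma 13 gives $\|\eta-\eta\mathsf K\|_{\rm TV}\le\sqrt{\mathcal I/g}$. By Lemma 14,
$$\|\nu-\pi\|_{\rm TV}\le\|h\|+(1-g)+n^{o(1)}\sqrt{\mathcal I}.$$
With (9) and Lemma 7, this proves the second inequality.

**Step 3: entropy.** Let $m$ be the red total. Let $\mathcal D$ be the mean relative entropy, with respect to $\mu_m$, of the red parts given the blue parts. Lemma 13 gives $g\mathcal D\le C\log n\,(\mathcal I+1)$.

Put $\bar m=\lceil\sum_{N\in\alpha}N/s(N)\rceil\in[n/L,n]$. Conditioning on $\bar m$ raises the mean of $\mathcal D$ by at most $\log n$, and does not lower the mean of $D(\eta\|\Pi)$. We may therefore treat $\bar m$ as constant, at a cost of $\log n$.

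Let $q=e^{-1/\sqrt{\bar m}}$. Let $Q$ be the law on finite multisets with independent Poisson multiplicities of means $s(N)q^N$. Since $\Pi$ is $Q$ conditioned on total $n$, we have $D(\eta\|\Pi)\le D(\eta\|Q)$.

Give each part an independent uniform label in $\{1,\dots,L\}$. Under $Q$ the label classes are independent. The blue parts can be obtained by deleting one class and thinning further. By Shearer's inequality, they carry at most a fraction $1-1/L$ of $D(\eta\|Q)$. The chain rule now gives
$$\frac1LD(\eta\|Q)\le\mathcal D+\mathbb E\Big[\frac q{1-q}-\log\big(Z(m)q^m\big)\Big]\le\mathcal D+\frac{\mathbb E(m-\bar m)^2}{\bar m^{3/2}}+C\log n.$$
The last step uses (6) and $q/(1-q)\le\sqrt{\bar m}$. Averaged over $\bar m$,
$$\mathbb E(m-\bar m)^2\le1+\mathbb E\sum N^2\le1+ny+n^2\mathrm{Big}/g.$$
Finally, Lemma 7 and $G\le1$ give
$$D(\nu)\le2\Delta+gD(\eta\|\Pi)+(1-g)\log|\mathcal P_n|.$$
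Combining these bounds with (9) proves the first inequality. ∎

### A.6 Proof of Proposition 9

Let $r=\lfloor\log n/(1000\log\log n)\rfloor$. Consider triples $(\beta,l,d)$ such that $\beta+[ld]$ has total $n$ and its part $ld$ is overheated at $l$. With $M=M_l(\beta)+ld$, this means $d^2\ge\Lambda M/l$. In particular $d\ge\Lambda$.

Let $\mathcal C_d$ be the set of compositions $(i_1,\dots,i_r)$ of $d$ with every entry at least $d/(2r)$. Choosing the first $r-1$ entries in $[d/(2r),d/r]$ shows that $|\mathcal C_d|\ge(d/(4r))^{r-1}$. Put $\kappa=\min\{1,ld^2/n\}$.

Define $T(\omega)=\sum_{(l',k)\in\omega}\min\{1,l'k^2/n\}$. Call $\omega$, with areas $\beta$, *admissible* if $T(\omega)\le4\tau$ and it has no rectangle of width $l$ and height at least $d/(2r)$.

Given $\beta$, the mean of $T$ is at most $\sum_{N\in\beta}\sum_{k\mid N}N/n\le\tau$. The mean number of forbidden rectangles is at most $(2r/d)^2M/l\le4r^2/\Lambda$. So the admissible $\omega$ have weight at least $W(\beta)/2$.

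Since $f$ does not see splits,
$$G(\beta+[ld])^2\le3h(\omega+(l,d))^2+3h\Big(\omega+\sum_j(l,i_j)\Big)^2+3G\Big(\beta+\sum_j[li_j]\Big)^2.$$
Multiply by $w(\omega)\kappa/(d|\mathcal C_d|)$. Sum over triples, compositions and admissible $\omega$. By (2), the left side is at least $\mathbb EV/(2L)$. We apply (2) to each term on the right, omitting the factor $3$.

*First term.* The coefficient of $w(\omega')h(\omega')^2$ is either zero or at most $T(\omega')\le4\tau+1$.

*Second term.* Each ordered tuple of rectangles in $\omega'$ contributes at most $\kappa\prod i_j/(d|\mathcal C_d|)\le4^r\kappa$. By admissibility, the tuple consists of the $r$ tallest rectangles of width $l$. So there are at most $r!$ tuples for each $l$. Also $\kappa\le r^2\min\{1,l\max_ji_j^2/n\}$. The coefficient is therefore at most $r!\,4^rr^2(4\tau+r)\le n^{0.001+o(1)}$.

*Third term.* Fix $\alpha$, $l$ and a dyadic range $b\le d<2b$. Then $M_l(\alpha)/l\le4b^2/\Lambda$. So at most $8rb/\Lambda$ parts of $\alpha$ can belong to a tuple. Each tuple contributes at most $(4r/b)^r$. The coefficient of $W(\alpha)G(\alpha)^2$ is thus at most $Cn\log n\,(32r^2/\Lambda)^r\le n^{-12}$.

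Lemma 7 completes the proof. ∎

### A.7 Proof of Lemma 10

Put $\theta=0.99$. For frozen $l$, let $p(l)$ be its least prime factor above $z$, and set $u(l)=p(l)^{\theta-1}$ and $v(l)=p(l)^\theta$. Set $u=v=0$ for other $l$. Let
$$g(l)=\sum_{q\mid l,\ q\le z}q^\theta\log q\le z^\theta\log n,$$
where $q$ ranges over primes. Write $\langle\varphi\rangle=\sum_l(la_l/n)\varphi(l,a_l)$, and define
$$\Phi=\langle v\rangle,\qquad\Psi=\langle u\rangle,\qquad T=\langle a^\theta1_{\rm tall}\rangle,\qquad\Xi=\Psi+T/\log n.$$

Let $(l,k)$ be the tagged rectangle, with $a=a_l$, area $N$ and output $(l',d)$. Let $a'\ge d$ be the new multiplicity of $l'$. Then $P\langle\varphi\rangle=\mathbb E\varphi(l',a')$. Factor $d=d_0d_1$, where $d_0$ contains the primes up to $z$. Given $l$, the variables $k,d_0,d_1$ are independent. Put $\Gamma=\mathbb E[u(l)d_0^\theta]$. Two observations will be used repeatedly.

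(a) If $l$ is frozen, then $k\le a<z$. So $l'$ is frozen exactly when $d_1=1$, and then $p(l')=p(l)$. Moreover $1/p(l)\le\mathbb P(d_1>1\mid l)\le2/z$.

(b) If $N$ is frozen and $l$ is not, then $k$ has a prime factor above $z$ and the stack is tall. Indeed, either $a>n^{0.55}$ or $la^2\ge Nk>z^3$.

These give property 3. For frozen $l$ we have $u(l)\ge n^{-0.01}$, for type II we have $u(l)\ge n^{-0.005}$, and $\langle1_{\rm tall}\rangle\le z^{-\theta}T$.

**Drift of $\Phi$.** In case (b), $v(l')$ is at most the sum of $q^\theta$ over primes $q>z$ dividing $k$. This has mean at most $Ca^\theta/\log n$. Together with (a),
$$P\Phi\le\Phi-\Psi+CT/\log n.\tag{10}$$

**Drift of $T$.** The width of a tall stack is less than $n^{0.55}$, so it is not frozen. An output supplying $1/1000$ of a tall stack has area at least $n^{0.55}/1000>y$. Lemma 4 therefore gives
$$PT\le10^6\,\mathbb E\big[d^\theta;\ N>y,\ d\ge z/1000,\ l'\text{ not frozen}\big]+n^{-20}.$$
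If $l$ is frozen, this event requires $d_1>1$, and $\mathbb E[d_1^\theta;d_1>1\mid l]\le3u(l)$. If $l$ is not frozen, then $N$ is soft or the stack is tall. Also $\mathbb E[d^\theta;d\ge z/1000\mid l,k]\le\tau(z/1000)^{\theta-1}=o(1)$. Hence
$$PT\le T/2+C\Gamma+\mathrm{Soft}+n^{-20}.\tag{11}$$

**Control of $\Gamma$.** Let $l$ be frozen. A prime $q\le z$ dividing $l$ also divides $l'$ with probability at least $1-1/q$. Any prime $q\le a$ divides $k$ with probability at least $1/(2q)$. Chebyshev's estimates give
$$\sum_{q\le a}q^{\theta-1}\log q\ge ca^\theta-C,\qquad\sum_{q\mid l}q^{\theta-1}\log q\le C\log^\theta n.$$
For the second bound, split the sum at $q=\log n$. It follows that $\mathbb E[g(l')\mid l]\ge g(l)+c_0a^\theta-C\log^\theta n$ for a constant $c_0>0$.

The value $g(l')$ is independent of $d_1$. By (a) and $a'\ge d_0$,
$$P\langle ug\rangle\ge\langle ug\rangle+c_0\langle ua^\theta\rangle-C\Psi\log^\theta n,\qquad P\langle ua^\theta\rangle\ge\Gamma/2.$$
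Thus $J=\langle ug\rangle+c_0\langle ua^\theta\rangle$ satisfies
$$PJ\ge J+c_0\Gamma/2-C\Psi\log^\theta n.\tag{12}$$

Use a common constant $C$ in (10)–(12), and set
$$F=\Phi+\frac{2C+2}{\log n}\Big(T-\frac{2C}{c_0}J\Big).$$
The terms in $\Gamma$ cancel, and $\log^\theta n=o(\log n)$. This gives property 1.

Since $u\le v/z$, we have $J=o(\Phi)$. So $0\le F\le\Phi+(2C+2)T/\log n$. Finally $\Phi,T\le n^\theta$, and $\Phi\le Y\Psi$ when no prime factor exceeds $Y$. This gives property 2. ∎

### A.8 Proof of Proposition 11

Let $m_t=\mathbb P(\sigma_Y>t)$, and let $\nu_t$ be the law of $X_t$ given $\sigma_Y>t$. Write $D_t,\Delta_t,\mathrm{Big}_t,F_t,\Xi_t$ for $m_t$ times the corresponding quantities under $\nu_t$.

The law $\nu_tP$ is a mixture of $\nu_{t+1}$ and a law with disjoint support. Hence $D_{t+1}\le D_t-\Delta_t+r_t$, where $r_t$ is $m_t$ times the binary entropy of $m_{t+1}/m_t$. The sum of the $r_t$ up to time $Y\log^2n$ is at most the entropy of $\sigma_Y$ truncated there, which is $O(\log n)$.

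Put
$$\mathcal L_t=D_t+n^{-0.47}F_t,\qquad\xi_t=\tfrac12\big(\Delta_t+n^{-0.47}\Xi_t\big).$$
By (5) and Lemma 10,
$$\mathcal L_{t+1}\le\mathcal L_t-\xi_t+r_t+n^{-9},\qquad\Delta_t+\mathrm{Big}_t\le2n^{0.48}\xi_t+n^{-9}.$$
Proposition 8 and property 2 of Lemma 10 now give $\mathcal L_t\le CY\xi_t+2n^{0.002}$.

Since $\mathcal L_0\le n$, we have $\mathcal L_t\le3n^{0.002}$ after $O(Y\log n)$ steps. Among the next $Y$ steps there is one with $\xi_t\le5n^{0.002}/Y$. At that time, Proposition 8 gives
$$m_t\|\nu_t-\pi\|_{\rm TV}^2\le Cn^{0.987}/Y+2/n=o(1).$$
So $\mathrm{TV}_\lambda(t)\le1-m_t+o(1)$. The result follows because $\mathrm{TV}_\lambda$ is nonincreasing. ∎

### A.9 Proof of Proposition 12

Put $Y_0=\sqrt\Lambda R$. We consider the first $Y\log^2n=n^{1+o(1)}$ steps. Write $\alpha_t$ for the areas cut from $X_t$.

Call a prime *giant* if it exceeds $n^{0.997}$. Call an output a *burst* if its height is at least $n^{0.997}/1000$. Call an area $N>Y_0$ *exceptional* if it is of type II, or is overheated at some $l$ with $N/l\le n^{0.47}$. We claim that the following all hold with probability $1-o(1)$.

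1. There are at most $n^{0.007}$ bursts.
2. Every stack of multiplicity above $n^{0.997}$ has just received a burst, and its mass exceeds the area of that burst by at most $n^{0.8}$.
3. If a giant prime divides the height of a rectangle at the cutting stage, it divides no other area in that step.
4. No burst has exceptional area.

**Claim 1.** A given rectangle produces a burst with probability at most $1000\tau n^{-0.997}$. At most $1000n^{0.003}$ rectangles in a step are large enough to do so. The expected total number of bursts is thus at most $n^{0.006+o(1)}$.

**Claim 2.** There is no such stack at time $0$. Such a stack is tall, so Lemma 4 supplies the burst. Its width is at most $n^{0.003}$.

By the factorial moment bound, the first part of Lemma 4 and Markov's inequality, the expected number of bursts joined by other outputs of total height above $n^{0.797}$ is at most $n^{0.006+o(1)}L\sqrt{2n}/n^{0.797}=o(1)$.

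**Claim 3.** A failure requires a stack of multiplicity above $n^{0.997}$. Under claims 1 and 2, at most $n^{0.007}$ steps have such a stack.

In such a step, the mean number of heights divisible by a giant prime $q$ is at most $n^{0.003}(1+\log n)/q$. At most $n^{0.003}$ giant primes are already present. Sum these means over the primes present, and sum their squares over all giant primes. The conditional failure probability is at most $n^{-0.99}$ per step, which suffices.

**Claim 4.** For the unconditioned chain, $\sum_t\Delta\le3\sqrt n$. Proposition 9 gives $\sum_t\mathbb EV\le Cn^{0.505}$. Lemma 10 and (5) give $\sum_t\mathbb E\Xi\le Cn^{0.99}$.

An overheated exceptional area contributes at least $n^{-0.47}$ to $V$. A type II exceptional area is tagged with probability at least $n^{-0.001}$. So the expected total number of exceptional areas is at most $Cn^{0.975}+Cn^{0.996}$. Multiplying by $1000\tau n^{-0.997}$ gives $o(1)$.

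Assume claims 1–4. An area $N>Y_0$ is exceptional in each of these cases:

- it is soft, by (4);
- it is of type II;
- it has a prime factor $p>n^{0.55}$ with $pM_p(\alpha_t)\le R^2$, since it is then overheated at $p$.

The inequality in the last case is automatic when $p$ is not giant, because $R^2\ge n^{1.998}$. So every burst of area above $Y_0$ has a giant prime factor $p$ of its area with $pM_p(\alpha_t)>R^2$.

Let $Y_t$ be $Y_0$ plus $n^{0.8}$ times the number of bursts before time $t$. We prove two statements by induction on $t$.

- Every stack of $X_t$ with multiplicity above $n^{0.997}$ has mass at most $Y_t$.
- Every giant prime $p$ satisfies $pM_p(X_t)\le R^2$ or $M_p(X_t)\le Y_t$.

Both hold at time $0$. Suppose they hold at time $t$, and let $p$ be giant. By claim 3, either $M_p(\alpha_t)=M_p(X_t)$, or $M_p(\alpha_t)$ is the area of one rectangle cut from a stack of multiplicity above $n^{0.997}$. In both cases, $pM_p(\alpha_t)\le R^2$ or $M_p(\alpha_t)\le Y_t$.

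Since $M_p(X_{t+1})\le M_p(\alpha_t)$, the second statement holds at time $t+1$. It also follows that every burst in this step has area at most $Y_t$. Claim 2 then gives the first statement at time $t+1$.

A prime that is present satisfies $p\le M_p$. So no prime factor ever exceeds $Y_0+n^{0.807}\le Y$ during this period. ∎
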